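\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\title{A Short Proof of the Convergence Rate of Ratio Consensus\\ with Column-Allowable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
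Gerencsér and Szemerédi showed that ratio consensus converges almost surely with an exponential rate at least the gap between the top two Lyapunov exponents, and that this rate is exact for almost all initial vectors. We give a short proof, based on nested intervals and $2\times2$ minors. It applies to every stationary, ergodic, weakly sequentially primitive process of nonnegative column-allowable matrices with $\bbE\log^+\norm{A_1}<\infty$ and a finite top exponent. Their additional subexponentiality condition is not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ratio consensus lets the nodes of a directed network compute an average by passing messages to their neighbors. Each node holds a value and a weight, both undergo the same linear updates, and their quotient is the node's estimate. The method originates in the \emph{push-sum} protocol of Kempe, Dobra and Gehrke \cite{KDG} and the \emph{weighted gossip} of Bénézit et al.\ \cite{BBTTV}.

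Gerencsér and Gerencsér in \cite{GG} identified the almost sure convergence rate with the gap between the first two Lyapunov exponents, for a class of update matrices without zero rows or columns. Zero rows do occur in the running sums algorithm of Hadjicostis et al.\ \cite{HVD}, whose linear description involves buffers that are repeatedly emptied. Gerencsér and Szemerédi in \cite{GS} extended the result to allow such rows.

The proofs in \cite{GG,GS} start from a rank-one approximation of the matrix product, taken from Raghunathan's proof \cite{Rag} of Oseledec's theorem. Both singular vectors in this approximation must then be controlled. The nonzero coordinates of the left one are bounded from below through a subexponentiality condition, and the limit of the right one is shown to be positive by time reversal and the Perron--Frobenius theorem. Checking the subexponentiality condition takes further assumptions and further work; see also the recent treatment of Markovian protocols by Gerencsér and Kornyik \cite[Lemma 2]{GK}.

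In this note we prove the main result of \cite{GS} without any of these steps. The estimates of the nodes span an interval, and these intervals are nested. The difference of two estimates is a $2\times2$ minor divided by two weights, and the minor is at most a constant times the product of the two largest singular values. At a set of times of positive density, every nonzero weight is comparable to the largest singular value. This gives the rate at those times, and nesting gives it at all other times. The argument uses only Birkhoff's ergodic theorem and the Furstenberg--Kesten theorem, which defines the exponents.

The individual ingredients are known. Monotonicity of the estimates appears in \cite{BBTTV}, \cite{GH}, \cite[Lemma 6]{ICH} and \cite[Lemma 18]{GG}, and nesting arguments are classical for nonnegative matrix products \cite{Sen}. Minors were used by Atar and Zeitouni \cite{AZ} for the total variation distance, and after them in \cite{GG,GS}. The closest precedent for our choice of times is the work of Iutzeler, Ciblat and Hachem \cite[Proposition 1, Theorems 1 and 2]{ICH}; see also \cite{BBTTV}. For i.i.d.\ stochastic matrices from a finite set, they bound the weights at the ends of positive blocks, deduce convergence by monotonicity, and obtain a second-moment rate bound along these times. Our contribution is to apply the bound on minors at such times, and to observe that positive density carries the exact exponent over to the whole sequence.

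The rest of this section fixes the setting and states the theorems. Section \ref{sec:lyap} lists the standard facts that we use, and Section \ref{sec:bounds} contains the proofs. In Section \ref{sec:gap} the same tools show that the gap is positive. Two examples follow in Section \ref{sec:examples}, and closing remarks in Section \ref{sec:concl}.

\subsection{The protocol}

There are $p\geq2$ nodes. As in \cite{GS}, $\bbR^p_+$ denotes the set of nonnegative \emph{nonzero} vectors, and coordinates are written as superscripts. Given values $\vec x\in\bbR^p$, weights $\vec w\in\bbR^p_+$ and random nonnegative $p\times p$ matrices $(A_n)_{n=1}^\infty$, put
\[
M_n=A_n\cdots A_1,\qquad \vec x_n=M_n\vec x,\qquad \vec w_n=M_n\vec w .
\]
The estimate of node $i$ at time $n$ is $r_n^i=x_n^i/w_n^i$, whenever $w_n^i>0$. We write $\vec e_i$ for the coordinate vectors, $\1$ for the all-ones vector, $\abs{\cdot}$ for the Euclidean norm and $\norm{\cdot}$ for the operator norm. Inequalities between vectors are coordinatewise, and $\log0=-\infty$.

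\subsection{Definitions and assumptions}

\begin{defi}[{\cite{GS}}]
A nonnegative matrix is \emph{column-allowable} if it has no zero column. A process of such matrices is \emph{weakly sequentially primitive} if, at some almost surely finite stopping time $\tau$, all nonzero rows of $M_\tau$ are strictly positive.
\end{defi}

\begin{cond}\label{cond:main}
The process $(A_n)_{n=1}^\infty$ consists of nonnegative column-allowable matrices and is strictly stationary, ergodic and weakly sequentially primitive. Moreover, $\bbE\log^+\norm{A_1}<\infty$, and its two largest Lyapunov exponents $\lambda_1\geq\lambda_2$ satisfy $\lambda_1>-\infty$.
\end{cond}

The requirement $\lambda_1>-\infty$ only says that the gap $\lambda_1-\lambda_2$ is defined, so it is implicit in \cite{GS}. We allow $\lambda_2=-\infty$. We do not assume \cite[Condition 1.7]{GS}, which asks that the finite quotients $M_n^{ik}/M_n^{jk}$ grow subexponentially.

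Let $S_n=\{i:\vec e_i^\top M_n\neq\vec0\}$. Column-allowable matrices map $\bbR^p_+$ into itself, so $S_n$ is nonempty. For $n\geq\tau$, every row of $M_n$ is a nonnegative combination of the rows of $M_\tau$, and is therefore strictly positive or zero. Hence for $n\geq\tau$ we have $w_n^i>0$ if $i\in S_n$, and $x_n^i=w_n^i=0$ otherwise.

\subsection{Main theorems}

The central statement is the bound on the error of the estimates.

\begin{theorem}[{Strengthening of \cite[Theorem 1.9]{GS}}]\label{thm:rate}
Assume Condition \ref{cond:main} and $\lambda_1>\lambda_2$. There is a strictly positive random row vector $\vec v$ such that almost surely, for all $\vec x\in\bbR^p$ and $\vec w\in\bbR^p_+$,
\[
\limsup_{n\to\infty}\frac1n\log E_n\leq-(\lambda_1-\lambda_2),
\qquad\text{where}\quad
E_n=\max_{i\in S_n}\abs*{\frac{\vec e_i^\top M_n\vec x}{\vec e_i^\top M_n\vec w}-\frac{\vec v\vec x}{\vec v\vec w}} .
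\]
\end{theorem}

In particular the bound holds for each node $i$ along the times when $\vec e_i^\top M_n\neq\vec0$, which is the form given in \cite{GS}. Up to a scalar factor, $\vec v$ is the vector $\vec v^1$ of that paper (Remark \ref{rem:v}). The hypothesis $\lambda_1>\lambda_2$ in fact follows from Condition \ref{cond:main} (Proposition \ref{prop:gap}).

When the updates preserve sums, the limit is deterministic.

\begin{theorem}[{Strengthening of \cite[Theorem 1.10]{GS}}]\label{thm:stoch}
Under the assumptions of Theorem \ref{thm:rate}, let every $A_n$ be column stochastic. Then almost surely, for all $\vec x\in\bbR^p$ and $\vec w\in\bbR^p_+$,
\[
\limsup_{n\to\infty}\frac1n\log\max_{i\in S_n}\abs*{r_n^i-\frac{\1^\top\vec x}{\1^\top\vec w}}\leq\lambda_2<0 .
\]
\end{theorem}

We also prove the two companion results of \cite{GS}. The first concerns the normalized vectors $\bar{\vec x}_n=\vec x_n/\1^\top\vec x_n$ and $\bar{\vec w}_n=\vec w_n/\1^\top\vec w_n$.

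\begin{theorem}[{Strengthening of \cite[Theorem 1.8]{GS}}]\label{thm:tv}
Assume Condition \ref{cond:main}. Almost surely, for all $\vec x,\vec w\in\bbR^p_+$, the limit
\[
\lim_{n\to\infty}\frac1n\log\norm{\bar{\vec x}_n-\bar{\vec w}_n}_{TV}
\]
exists and is at most $-(\lambda_1-\lambda_2)$. For every $\vec w\in\bbR^p_+$ and Lebesgue almost every $\vec x\in\bbR^p_+$, it almost surely equals $-(\lambda_1-\lambda_2)$.
\end{theorem}

The second says that the exponent in Theorem \ref{thm:rate} is attained.

\begin{theorem}[{Strengthening of \cite[Theorem 1.11]{GS}}]\label{thm:sharp}
Under the assumptions of Theorem \ref{thm:rate}, for every $\vec w\in\bbR^p_+$ and Lebesgue almost every $\vec x\in\bbR^p$, almost surely
\[
\lim_{n\to\infty}\frac1n\log E_n=-(\lambda_1-\lambda_2).
\]
\end{theorem}

By Fubini's theorem, the equalities in the last two theorems also hold for almost every pair $(\vec x,\vec w)$, as stated in \cite{GS}.

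\section{Background on Lyapunov exponents}\label{sec:lyap}

For $\vec a,\vec b\in\bbR^p$, let $\vec a\wedge\vec b$ be the vector of minors $(a^ib^j-a^jb^i)_{i<j}$. Its length is the area of the parallelogram spanned by $\vec a$ and $\vec b$. A matrix $M$ induces the linear map $M\wedge M:\vec a\wedge\vec b\mapsto M\vec a\wedge M\vec b$. By the singular value decomposition, the norm of this map is the product of the two largest singular values of $M$. Thus, if $\sigma_{1,n}\geq\sigma_{2,n}$ are the two largest singular values of $M_n$, then
\begin{equation}\label{eq:area}
\abs{\vec x_n\wedge\vec w_n}\leq\sigma_{1,n}\sigma_{2,n}\abs{\vec x}\abs{\vec w}.
\end{equation}

\begin{theorem}\label{thm:classical}
Let $(B_n)_{n=1}^\infty$ be a strictly stationary ergodic process of real square matrices with $\bbE\log^+\norm{B_1}<\infty$.
\begin{enumerate}
\item[(a)] (Furstenberg and Kesten \cite{FK}) The sequence $\frac1n\log\norm{B_n\cdots B_1}$ converges almost surely to a constant in $[-\infty,\infty)$.
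\item[(b)] (Oseledec \cite{Ose,Rag}) Almost surely, $\frac1n\log\abs{B_n\cdots B_1\vec y}$ converges in $[-\infty,\infty)$ for every vector $\vec y$.
\end{enumerate}
\end{theorem}

The constants in (a) for $B_n=A_n$ and $B_n=A_n\wedge A_n$ are $\lambda_1$ and $\lambda_1+\lambda_2$, respectively. Under Condition \ref{cond:main} we therefore have, almost surely,
\begin{equation}\label{eq:gap}
\frac1n\log\sigma_{1,n}\to\lambda_1,\qquad
\frac1n\log\frac{\sigma_{2,n}}{\sigma_{1,n}}\to-(\lambda_1-\lambda_2).
\end{equation}
Part (b) is used only once, for the existence of the limit in Theorem \ref{thm:tv} at exceptional pairs.

\section{Proofs of the rate bounds}\label{sec:bounds}

We assume Condition \ref{cond:main} and consider only times $n\geq\tau$. Constants may depend on the realization and on the initial vectors, but not on $n$. We write $a_n\asymp b_n$ if each side is at most a constant multiple of the other.

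Two lemmas are needed. The first one produces the limit. Let $I_n=[\min_{i\in S_n}r_n^i,\ \max_{i\in S_n}r_n^i]$, and let $\abs{I_n}$ be its length.

\begin{lemma}\label{lem:nested}
For every realization with $\tau<\infty$, there is a strictly positive row vector $\vec v$ such that, for all $\vec x\in\bbR^p$ and $\vec w\in\bbR^p_+$, the intervals $I_n$ are decreasing and contain $\vec v\vec x/\vec v\vec w$.
\end{lemma}

\begin{proof}
Let $K_n$ be the set of probability row vectors that are nonnegative combinations of the rows of $M_n$. It is the convex hull of the normalized nonzero rows, so it is nonempty and compact. Since $M_{n+1}=A_{n+1}M_n$, we have $K_{n+1}\subseteq K_n$. Choose $\vec v\in\bigcap_nK_n$. It is strictly positive because it lies in $K_\tau$.

For $\vec u=\sum_{i\in S_n}q^i\vec e_i^\top M_n\in K_n$ with $q^i\geq0$, the quotient
\[
\frac{\vec u\vec x}{\vec u\vec w}=\frac{\sum_{i\in S_n}q^iw_n^i\,r_n^i}{\sum_{i\in S_n}q^iw_n^i}
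\]
is a convex combination of the estimates, and every convex combination arises in this way. Hence $I_n=\{\vec u\vec x/\vec u\vec w:\vec u\in K_n\}$, which gives both claims.
\end{proof}

The second lemma bounds the weights from below.

\begin{lemma}\label{lem:weights}
There is $\delta>0$, and almost surely there are times $\tau\leq n_1<n_2<\cdots$ with $n_{k+1}/n_k\to1$, such that for all $\vec w\in\bbR^p_+$:
\begin{enumerate}
\item[(a)] $\1^\top\vec w_n\asymp\sigma_{1,n}$ for $n\geq\tau$;
\item[(b)] $w_n^i\geq(\delta/p)\,\1^\top\vec w_n$ whenever $n=n_k$ and $i\in S_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vectors $M_\tau\vec w$ and $M_\tau\1$ both have support $S_\tau$, so $M_\tau\vec w\geq cM_\tau\1$ for some $c>0$. Multiplication by nonnegative matrices preserves this inequality. The sum of the entries of $M_n$ is at least its norm, so
\[
c\,\sigma_{1,n}\leq c\,\1^\top M_n\1\leq\1^\top\vec w_n\leq\sqrt p\,\abs{\vec w}\,\sigma_{1,n}.
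\]

(b) Call a nonnegative matrix \emph{$\delta$-balanced} if every entry in a nonzero row is at least $\delta$ times the largest entry of the matrix. Almost surely $M_\tau$ is $\delta$-balanced for some rational $\delta\in(0,1)$. By countability, there are deterministic $m\geq1$ and $\delta\in(0,1)$ with
\[
\rho=\bbP(M_m\text{ is $\delta$-balanced})>0 .
\]
Let $n_1<n_2<\cdots$ be the times $n\geq\max(\tau,m)$ at which $B=A_n\cdots A_{n-m+1}$ is $\delta$-balanced. Birkhoff's ergodic theorem gives $k/n_k\to\rho$ almost surely, and hence $n_{k+1}/n_k\to1$.

Take such a time $n$ and $i\in S_n$. Since $M_n=BM_{n-m}$, row $i$ of $B$ is nonzero, so it is entrywise at least $\delta$ times any row of $B$. From $\vec w_n=B\vec w_{n-m}$ we get $w_n^i\geq\delta w_n^j$ for all $j$. Averaging over $j$ gives (b).
\end{proof}

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:stoch}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
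Let $n=n_k$ and $i,j\in S_n$. By Lemma \ref{lem:weights}, both $w_n^i$ and $w_n^j$ are at least a positive constant times $\sigma_{1,n}$. So \eqref{eq:area} gives a constant $C>0$ with
\[
\abs{r_n^i-r_n^j}=\frac{\abs{x_n^iw_n^j-x_n^jw_n^i}}{w_n^iw_n^j}\leq C\,\frac{\sigma_{2,n}}{\sigma_{1,n}} .
\]
Now take $\vec v$ from Lemma \ref{lem:nested}. For $n_k\leq n<n_{k+1}$, that lemma yields
\[
E_n\leq\abs{I_n}\leq\abs{I_{n_k}}\leq C\,\frac{\sigma_{2,n_k}}{\sigma_{1,n_k}} .
\]
Since $n_k/n\to1$, the claimed bound follows from \eqref{eq:gap}.

It remains to see that $\vec v$ is measurable. For $\vec x=\vec e_j$ and $\vec w=\1$, the interval $I_n$ is the projection of $K_n$ to the $j$th coordinate, and $\abs{I_n}\to0$ because $\lambda_1>\lambda_2$. Thus $K_n$ shrinks to the point $\vec v$. In particular,
\begin{equation}\label{eq:v}
\vec v=\lim_{n\to\infty}\frac{\1^\top M_n}{\1^\top M_n\1},
\end{equation}
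as the $n$th term lies in $K_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
Here $\1^\top M_n=\1^\top$, so $\vec v=\1^\top/p$ by \eqref{eq:v}. Also $\1^\top\vec w_n$ is constant, so $\lambda_1=0$ by Lemma \ref{lem:weights}(a). Now apply Theorem \ref{thm:rate}.
\end{proof}

\begin{remark}\label{rem:v}
The vector $\vec v^1$ of \cite{GS} is the limit of the top right singular vectors of $M_n$. To compare it with $\vec v$, maximize $\vec a^\top M_n\vec b$ over unit vectors. Taking absolute values, we may choose a nonnegative maximizer $(\vec a_n,\vec b_n)$. Then $\vec b_n^\top=\vec a_n^\top M_n/\sigma_{1,n}$ is a positive multiple of a point of $K_n$. Hence $\vec v^1=\lim_n\vec b_n^\top=\vec v/\abs{\vec v}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:tv}}

Both remaining theorems follow from the behavior of
\[
D_n=\frac{\abs{\vec x_n\wedge\vec w_n}}{\sigma_{1,n}^2}.
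\]
By \eqref{eq:area} and \eqref{eq:gap}, almost surely every pair $(\vec x,\vec w)$ satisfies
\begin{equation}\label{eq:Dupper}
\limsup_{n\to\infty}\frac1n\log D_n\leq-(\lambda_1-\lambda_2).
\end{equation}
A standard Borel--Cantelli argument gives the matching lower bound for typical values.

\begin{lemma}\label{lem:generic}
For every $\vec w\in\bbR^p_+$ and Lebesgue almost every $\vec x\in\bbR^p$, almost surely $\frac1n\log D_n\to-(\lambda_1-\lambda_2)$.
\end{lemma}

\begin{proof}
Fix $\vec w$ and a realization for which \eqref{eq:gap} and Lemma \ref{lem:weights} hold. Let $P_n$ be the orthogonal projection onto $\vec w_n^\perp$. The matrix $M_n-P_nM_n$ has rank at most one, so it annihilates a unit vector in the span of the top two right singular vectors of $M_n$. Hence $\norm{P_nM_n}\geq\sigma_{2,n}$. If $\vec y_n$ is a top unit right singular vector of $P_nM_n$, it follows that
\[
\abs{\vec x_n\wedge\vec w_n}=\abs{\vec w_n}\,\abs{P_nM_n\vec x}\geq\abs{\vec w_n}\,\sigma_{2,n}\,\abs{\vec y_n^\top\vec x}.
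\]
Within any fixed ball, the slab $\{\vec x:\abs{\vec y_n^\top\vec x}<n^{-2}\}$ has volume $O(n^{-2})$. By the Borel--Cantelli lemma, almost every $\vec x$ lies in only finitely many of these slabs. Since $\abs{\vec w_n}\asymp\sigma_{1,n}$ by Lemma \ref{lem:weights}(a), such an $\vec x$ satisfies $D_n\geq c\,n^{-2}\sigma_{2,n}/\sigma_{1,n}$ for some $c>0$ and all large $n$. Together with \eqref{eq:gap} and \eqref{eq:Dupper}, this gives the limit. Finally, $D_n$ is jointly measurable in $\vec x$ and the realization, so Fubini's theorem exchanges the two quantifiers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
We use the comparison of \cite{AZ}. Probability vectors $\vec\xi,\vec\eta$ satisfy
\[
\xi^i-\eta^i=\sum_j(\xi^i\eta^j-\xi^j\eta^i),\qquad
\vec\xi\wedge\vec\eta=(\vec\xi-\vec\eta)\wedge\vec\eta .
\]
So $\norm{\vec\xi-\vec\eta}_{TV}=\frac12\sum_i\abs{\xi^i-\eta^i}$ and $\abs{\vec\xi\wedge\vec\eta}$ bound each other up to factors depending only on $p$. Applying Lemma \ref{lem:weights}(a) to both $\vec x$ and $\vec w$, we obtain
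\[
\norm{\bar{\vec x}_n-\bar{\vec w}_n}_{TV}\asymp\frac{\abs{\vec x_n\wedge\vec w_n}}{(\1^\top\vec x_n)(\1^\top\vec w_n)}\asymp D_n .
\]
The limit of $\frac1n\log D_n$ exists by \eqref{eq:gap} and Theorem \ref{thm:classical}(b) with $B_n=A_n\wedge A_n$. The statements about its value are \eqref{eq:Dupper} and Lemma \ref{lem:generic}.
\end{proof}

\subsection{Sharpness of the bound}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The $(i,j)$ coordinate of $\vec x_n\wedge\vec w_n$ is $w_n^iw_n^j(r_n^i-r_n^j)$ if $i,j\in S_n$, and zero otherwise. Hence $\abs{\vec x_n\wedge\vec w_n}\leq\abs{\vec w_n}^2\abs{I_n}$, and so
\begin{equation}\label{eq:DI}
D_n\leq\abs{\vec w}^2\abs{I_n}.
\end{equation}
Since $\abs{I_n}\leq2E_n$, Lemma \ref{lem:generic} gives the lower bound. The upper bound is Theorem \ref{thm:rate}.
\end{proof}

\section{The spectral gap is positive}\label{sec:gap}

Positivity of the gap is obtained in \cite[Theorem 36]{GG} and \cite[Section 4]{GS} from Birkhoff's contraction coefficient. It also follows from the balanced blocks above by Doeblin's minorization argument. The proofs in Section \ref{sec:bounds} do not depend on this section.

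\begin{prop}\label{prop:gap}
Condition \ref{cond:main} implies $\lambda_1>\lambda_2$.
\end{prop}

\begin{proof}
Take $m,\delta,\rho$ and $(n_k)$ from the proof of Lemma \ref{lem:weights}. Let $n=n_{k+m}$ and $t=n-m$, so that $t\geq n_k$ and $B=A_n\cdots A_{t+1}$ is $\delta$-balanced. For $i\in S_n$,
\[
r_n^i=\sum_{j\in S_t}Q^{ij}r_t^j,\qquad\text{where}\quad
Q^{ij}=\frac{B^{ij}w_t^j}{\sum_lB^{il}w_t^l}\geq\delta\,\bar w_t^j,\qquad\sum_{j\in S_t}Q^{ij}=1 .
\]
Therefore all these estimates lie in the interval $\delta\sum_{j\in S_t}\bar w_t^jr_t^j+(1-\delta)I_t$. By nesting, $\abs{I_{n_{k+m}}}\leq(1-\delta)\abs{I_{n_k}}$, and so $\abs{I_{n_k}}=O((1-\delta)^{k/m})$.

Neither Lemma \ref{lem:generic} nor \eqref{eq:DI} used $\lambda_1>\lambda_2$. Apply \eqref{eq:DI} at the times $n_k$ to a pair $(\vec x,\vec w)$ for which the conclusion of Lemma \ref{lem:generic} holds. As $k/n_k\to\rho$, we get
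\[
\lambda_1-\lambda_2\geq-\frac\rho m\log(1-\delta)>0.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

Both examples have the form $A_n=L_nHR$, where $H=\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, the matrix $R$ is fixed, the $L_n$ are bounded and i.i.d., and $RL_n$ is the $2\times2$ identity. Then $M_n=L_nH^nR$ and $H^n=RM_nL_1$, so $\lambda_1=0$ and $\lambda_2=-\log3$. In both cases Condition \ref{cond:main} holds with $\tau=1$.

The first example shows that omitting the subexponentiality condition admits new processes. Let $\eps_n\in(0,\frac12]$ be i.i.d.\ with $\bbE\log(1/\eps_1)=\infty$, and set
\[
R=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix},\qquad
L_n^\top=\begin{pmatrix}1&0&0\\0&1-\eps_n&\eps_n\end{pmatrix}.
\]
By the second Borel--Cantelli lemma, $M_n^{2k}/M_n^{3k}=(1-\eps_n)/\eps_n$ almost surely exceeds $e^n$ infinitely often. Thus \cite[Condition 1.7]{GS} fails, while all four of our theorems apply.

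The second example concerns \cite[Remark 3.14]{GS}, which asks whether the bound stays sharp when the initial vectors vanish at the virtual nodes, that is, at the nodes whose rows can be zero infinitely often. Theorem \ref{thm:sharp} allows the weights to vanish there. Without further assumptions one cannot require this of the values as well. Let $b_n\in\{0,1\}$ be independent fair bits, and set
\[
R=\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix},\qquad
L_n^\top=\begin{pmatrix}1/2&1/2&0&0\\0&0&b_n&1-b_n\end{pmatrix}.
\]
The virtual nodes are $3$ and $4$, and the quotients of nonzero entries of $M_n$ are bounded. If $\vec x$ and $\vec w$ vanish at these two nodes, then $R\vec x$ and $R\vec w$ are collinear. Hence $E_n=0$ for all $n\geq1$, although the gap is finite.

\section{Conclusion}\label{sec:concl}

Because the range of the estimates never grows, the convergence rate can be read off along any sequence of times with $n_{k+1}/n_k\to1$. Weak sequential primitivity and ergodicity supply such a sequence on which all nonzero weights are comparable. Under Condition \ref{cond:main}, the four main theorems of \cite{GS} then follow from estimates on $2\times2$ minors, with no subexponentiality condition.

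\end{document}
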